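# Logarithmic or Linear: A Dichotomy for Multi-Attribute Pure Exploration with a Fixed Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed budget best arm identification when each of the $K$ arms has several attributes and the arms are ranked by an arbitrary monotone preference. Weighted sums, penalties, lexicographic orders and constrained optimization are special cases. The *price* of a preference is the factor by which the decay rate of the best algorithm falls short, in the worst case, of the rate of an oracle that tunes its sampling proportions to the instance. We prove that the price of every monotone preference is either $\Theta(\log K)$ or $\Theta(K)$. For convex preferences, it is logarithmic if and only if the attributes can be merged into one score with bounded exchange rates. Otherwise it lies between $K-1$ and $K$, and uniform sampling is essentially minimax optimal. We also determine the price of every monotone preference, for every $K$, up to constant factors, and give a single algorithm that attains it.

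## 1 Introduction

In pure exploration with a fixed budget, a learner samples $K$ unknown distributions (arms) a total of $T$ times and then names the one it believes to be best. When arms are ranked by their means, the cost of not knowing the instance is well understood. The probability of error decays exponentially in $T$, and the best guaranteed decay rate is smaller than that of an oracle by a factor of order $\log K$ (Audibert, Bubeck and Munos 2010; Carpentier and Locatelli 2016).

Arms often have several attributes, such as return and risk. One can merge these into a single score and use the scalar theory. Faizal and Nair (2022) object that this requires an exchange rate between quantities that cannot be compared, and propose to optimize one attribute subject to a constraint on another. Many other rankings are possible. This raises a basic modelling question: *which notions of a best arm can be learnt as efficiently as the largest mean, and what is lost by refusing to fix an exchange rate?*

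We answer this question for all rankings under which improving every attribute improves an arm. Let $P_K$ be the factor that is lost relative to the oracle.

- For every such ranking, $P_K$ is $\Theta(\log K)$ or $\Theta(K)$. No other growth rate occurs (Theorem 5).
- For a convex ranking, $P_K=\Theta(\log K)$ exactly when the ranking has a score with bounded exchange rates. Otherwise $K-1\le P_K\le K$ for all $K$ (Theorem 6).
- For every ranking and every $K$, the order of $P_K$ is given by an explicit geometric quantity, the total sensitivity. One algorithm attains this order, using only estimators that satisfy a concentration inequality (Theorems 2 and 3).

Thus, among convex formulations, the logarithmic guarantee of the scalar theory is available only to those that are scalar problems in disguise.

Section 2 sets up the problem. Section 3 gives the lower bound and Section 4 the algorithm. Section 5 contains the two classification theorems, Section 6 applies them to examples, and Section 7 concludes. Proofs not given in the text are in the appendices.

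**Related literature:** The closest formulation is that of Faizal and Nair (2022), whose estimation model we use. They treat one constraint, prove a lower bound for two arms, and analyse a variant of Successive Rejects. Other constrained identification problems are studied by Katz-Samuels and Scott (2019), Bian and Tan (2025), and Mukherjee and Moharir (2026). Tran-Thanh and Yu (2014) and Kagrecha, Nair and Jagannathan (2019) rank arms by a scalar functional. Kone, Kaufmann and Richert (2024) identify the Pareto set. Xue et al. (2026) give a lower bound for general preferences in the fixed confidence setting.

The price $P_K$ is the minimax difficulty ratio of Degenne (2023). He shows that this ratio is at most $K$, and that $K$ is attained when testing whether all means exceed a threshold. Goldberger (2026) proves a lower bound of $1+\frac18\log K$ for the largest mean in one-parameter exponential families, for $K\ge3$. Komiyama, Tsuchiya and Honda (2022) express minimax rates for the largest mean as a limit of variational problems. Balagopalan et al. (2026) convert fixed confidence algorithms to fixed budget ones, with a loss that is logarithmic in the budget and hence not bounded in terms of $K$. To our knowledge, no earlier work classifies rankings by their price.

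We borrow several tools. Changing one arm at a time in lower bounds is the method of Carpentier and Locatelli (2016) and Degenne (2023). Tracking an allocation computed from batches appears in Komiyama et al. (2022), and voting is a standard amplification device. Sensitivities come from the theory of coresets (Langberg and Schulman 2010). Our bound on their sum is in the spirit of the link between sparsification and non-redundancy (Brakensiek and Guruswami 2025). The shortfall below is, up to sign, the benefit function of Luenberger (1992).

## 2 Problem formulation

There are $K\ge2$ arms. Arm $i$ has an unknown distribution and a vector $\mu(i)\in\mathbb R^d$ of attributes, which are functions of that distribution. Signs are chosen so that larger values are better. We assume that $n$ independent samples of an arm yield an estimate $\hat\mu_{l,n}$ of its $l$-th attribute $\mu_l$ with

$$\mathbb P\big(|\hat\mu_{l,n}-\mu_l|\ge\Delta\big)\le 2e^{-n\Delta^2}\qquad\text{for all }\Delta>0. \tag{1}$$

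This is the assumption of Faizal and Nair (2022), with the known concentration constants absorbed into the units. We write $\|\cdot\|$ for the maximum norm and $\mathbf 1$ for the all-ones vector.

A *preference* is a complete and transitive Borel relation $\succeq$ on $\mathbb R^d$, known to the learner. All preferences in this paper are *monotone*: $x\succ y$ whenever $x$ exceeds $y$ in every coordinate. We do not assume continuity. A preference is *convex* if $\{x:x\succeq b\}$ is convex for every $b$.

A *score with distortion $R$* is a function $u:\mathbb R^d\to\mathbb R$ such that, for all $x,y$ and $r\ge0$,

$$u(x)>u(y)\Rightarrow x\succ y,\qquad |u(x)-u(y)|\le R\|x-y\|,\qquad u(x+r\mathbf 1)\ge u(x)+r.$$

The two inequalities are what we mean by bounded exchange rates. A preference is *scalarizable* if it has a score with finite distortion.

The *shortfall* of $x$ relative to a *benchmark* $b\in\mathbb R^d$ is

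$$g_b(x)=\inf\{r\in\mathbb R: x+r\mathbf 1\succeq b\}.$$

Monotonicity makes it finite and gives the following properties directly.

- **(G1)** $g_b(b)=0$, $\ g_b(x+r\mathbf 1)=g_b(x)-r$, and $|g_b(x)-g_b(y)|\le\|x-y\|$.
- **(G2)** If $g_b(x)>0$ then $b\succ x$. If $g_b(x)<0$ then $x\succ b$.
- **(G3)** If $c\succeq b$ then $g_c\ge g_b$ everywhere.
- **(G4)** If the preference is convex, so is $g_b$.

A benchmark $b$ *separates* the instance $\mu$ if $g_b(\mu(i))$ is negative for one arm and positive for all the others. That arm is then the unique optimal arm. An instance is *identifiable* if some benchmark separates it, and its *hardness* is

$$H(\mu)=\inf_{b\text{ separates }\mu}\ \sum_{i=1}^K g_b(\mu(i))^{-2}.$$

For $d=1$, this is the usual sum of inverse squared gaps, up to constants.

An algorithm makes at most $T$ adaptive pulls and recommends an arm. Let $e_T(\mu)$ be the probability that this arm is not optimal. (We do not ask for the feasibility flag of Faizal and Nair, which has no meaning for a general preference.) The *decay rate* of the algorithm is

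$$\mathcal E(\mu)=\liminf_{T\to\infty}-\tfrac1T\log e_T(\mu).$$

For lower bounds we use Gaussian arms $\mathcal N(\mu(i),\Sigma)$. Here $\Sigma$ is any fixed positive definite matrix with diagonal entries at most $1/2$, so empirical means satisfy (1). Put

$$\|v\|_\Sigma^2=\tfrac12v^\top\Sigma^{-1}v,\qquad \kappa=\|\mathbf 1\|_\Sigma .$$

The KL divergence between arms with means $x$ and $y$ is $\|x-y\|_\Sigma^2$. By Cauchy–Schwarz, $\|v\|\le\|v\|_\Sigma$, and so $\kappa\ge1$. Independent attributes, $\Sigma=I/2$, give $\kappa^2=d$. Attributes with correlation $1/2$, $\Sigma=(I+\mathbf 1\mathbf 1^\top)/4$, give $\kappa^2=2d/(d+1)<2$.

The *oracle rate* of a Gaussian instance with unique optimal arm $j$ is

$$\Gamma(\mu)=\sup_w\inf_\lambda\sum_{i=1}^K w_i\|\lambda(i)-\mu(i)\|_\Sigma^2 .$$

Here $w$ ranges over positive probability vectors, and $\lambda$ over instances in which $j$ is not the unique optimal arm. This is the rate of the best fixed sampling proportions for $\mu$ (Glynn and Juneja 2004). It is also the inverse of the fixed confidence characteristic time (Garivier and Kaufmann 2016).

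The **price** $P_K$ is the infimum of all $C$ such that some algorithm has $\mathcal E(\mu)\ge\Gamma(\mu)/C$ on every identifiable $K$-armed Gaussian instance.

**Lemma 1.** *On identifiable Gaussian instances, $1/H\le\Gamma\le3\kappa^2/H$. Uniform sampling has $\mathcal E\ge\Gamma/K$, so $P_K\le K$.*

The proof is in Appendix A.

## 3 Lower bound

Let $x=(x_1,\dots,x_K)$ be a configuration of points in $\mathbb R^d$. A benchmark $b$ is *above* $x$ if $g_b(x_i)>0$ for all $i$. Define the *sensitivity* of arm $j$ and the *total sensitivity* of the preference by

$$s_j(x)=\sup_{b\text{ above }x}\frac{g_b(x_j)^{-2}}{\sum_i g_b(x_i)^{-2}},\qquad S_K=\sup_x\sum_{j=1}^K s_j(x).$$

We call the fraction the *share* of arm $j$ at $b$. Clearly $S_K\le K$.

To interpret the share, suppose that the arms look like $x$, but arm $j$ in fact beats $b$ by the amount by which it seems to fall short. The share is roughly the part of the budget that an oracle would give to arm $j$. A learner has to allow for all $j$ and $b$ at once, which suggests that it needs $\sum_j s_j(x)$ times the oracle's budget.

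**Theorem 2.** *For every preference, $S_K\ge\sum_{j=1}^K1/j$. If an algorithm has $\mathcal E(\mu)\ge1/(CH(\mu))$ on all identifiable $K$-armed Gaussian instances, then*

$$C\ge\frac{S_K}{12\kappa^2}.$$

The proof is in Appendix A. An algorithm that relies only on (1) must handle the Gaussian arms with $\kappa^2<2$. For such an algorithm $C\ge S_K/24$, whatever the number of attributes.

## 4 The Sensitivity-Vote algorithm

We now show that Theorem 2 is tight for every preference.

**Algorithm description:** The algorithm never rejects an arm. It distributes sampling credit according to the current sensitivities and records which arm is in the lead. Assume $T\ge2K$, and put $n_0=\lfloor T/(2K)\rfloor$ and $\eta=T^{-1/2}$. Ties are broken by the smallest index.

> **Algorithm 1: Sensitivity-Vote**
>
> 1. Pull each arm $i$ a total of $n_0$ times, and let $x_i$ be its estimate. Set its block size to $m_i=n_0$ and its credit to $0$.
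> 2. Repeat for $\lceil T/2\rceil$ rounds:
>    - Give one vote to the leader $J$, the arm with the most preferred estimate.
>    - Let $\sigma_i=s_i(x_1-\eta\mathbf 1,\dots,x_K-\eta\mathbf 1)$. Add $w_i=\frac12\big(\mathbb I\{i=J\}+\sigma_i/\sum_k\sigma_k\big)$ to the credit of each arm $i$.
>    - For each arm with credit at least $2m_i$: double $m_i$, pull the arm $m_i$ times, recompute $x_i$ from these new samples alone, and reset the credit to $0$.
> 3. Recommend the arm with the most votes.

One unit of credit is issued per round, so there are at most $Kn_0+\lceil T/2\rceil\le T$ pulls. The functions $s_i$ are lower semicontinuous, so the algorithm is measurable. It needs neither $H(\mu)$ nor $S_K$.

**Performance evaluation:** The following bound holds for all arm distributions and estimators that satisfy (1).

**Theorem 3.** *For every preference, every identifiable instance and every $T\ge2K$, Sensitivity-Vote satisfies*

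$$e_T(\mu)\le c(K,d)\exp\left(-\frac{T}{1536\,S_K\,H(\mu)}\right),\qquad c(K,d)=2K(8d)^{\frac12\log_2(8K)}.$$

Two consequences are worth noting.

- By Theorem 2, the factor $S_K$ is optimal under assumption (1), up to a universal constant. The prefactor is polynomial in $K$ for fixed $d$, and equals $128K^3$ for two attributes.
- Together with Lemma 1, the two theorems give

$$\frac{S_K}{12\kappa^2}\le P_K\le\min\{K,\ 4608\,\kappa^2S_K\}. \tag{2}$$

**Proof of Theorem 3:** Let arm 1 be optimal, and fix a separating benchmark $b$. Put

$$\gamma_i=|g_b(\mu(i))|,\qquad h=\sum_i\gamma_i^{-2},\qquad a_1=h,\qquad a_i=\gamma_i^{-2}\quad(i\ne1).$$

Then $\sum_ia_i\le2h$. In a given round, let $\epsilon_i=\|x_i-\mu(i)\|+\eta$. The main step is that a wrong vote always sends credit to badly estimated arms.

**Lemma 4.** *In every round with $J\neq1$, we have $\sum_ia_iw_i\epsilon_i^2\ge1/(16S_K)$.*

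*Proof.* Call an arm $i\ne1$ *inaccurate* if $\epsilon_i\ge\gamma_i/2$, and *accurate* otherwise. An inaccurate arm has $a_i\epsilon_i^2\ge1/4$. If $J$ is inaccurate, the claim follows from $w_J\ge1/2$.

Suppose that $J$ is accurate. Then $g_b(x_J)>0$, so $b\succ x_J\succeq x_i$ and $g_b(x_i)\ge0$ for all $i$. Thus $v_i:=g_b(x_i-\eta\mathbf 1)$ is positive, and

$$\sigma_i\ge v_i^{-2}/V,\qquad\text{where }V=\sum_kv_k^{-2}.$$

By (G1), $0<v_1\le\epsilon_1-\gamma_1$, and accurate arms have $v_i\ge\gamma_i/2$.

If $V\le8h$, then $a_1\sigma_1\epsilon_1^2\ge h/V\ge1/8$.

If $V>8h$, the accurate arms contribute at most $4h<V/2$ to $V$. Hence the $\sigma_i$ of arm 1 and of the inaccurate arms sum to at least $1/2$. All these arms have $a_i\epsilon_i^2\ge1/4$; for arm 1 this holds because $h\epsilon_1^2\ge h\gamma_1^2\ge1$.

In both cases $\sum_ia_i\sigma_i\epsilon_i^2\ge1/8$. The lemma follows since $w_i\ge\sigma_i/(2S_K)$. ∎

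For each arm, draw in advance independent blocks of samples of sizes $n_0,2n_0,4n_0,\dots$, up to size $T$. Since $n_0\ge T/(4K)$, each arm has at most $\log_2(8K)$ blocks. For a block of arm $i$ with size $m$ and estimate $\hat\mu$, let $Z=m\|\hat\mu-\mu(i)\|^2$. By (1), $\mathbb P(Z\ge z)\le2de^{-z}$, so

$$\mathbb E\,e^{Z/2}\le\int_0^\infty\min\{1,2d/v^2\}\,dv=\sqrt{8d}.$$

Let $\Lambda_i$ be the sum of $Z$ over the blocks of arm $i$. Independence, Markov's inequality and a union bound give

$$\mathbb P\big(\max_i\Lambda_i\ge z\big)\le K(8d)^{\frac12\log_2(8K)}e^{-z/2}. \tag{3}$$

While a block of size $m$ supplies the estimate, the arm receives at most $2m+1\le3m$ credit. Summing over rounds,

$$\sum_{\text{rounds}}w_i\epsilon_i^2\le6\Lambda_i+2\eta^2\lceil T/2\rceil\le6\Lambda_i+2.$$

An error requires at least $T/4$ wrong votes. By Lemma 4, it therefore implies

$$\frac{T}{64S_K}\le2h\big(6\max_i\Lambda_i+2\big),\qquad\text{that is,}\qquad \max_i\Lambda_i\ge\frac{T}{768S_Kh}-\frac13 .$$

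Apply (3) and let $h\downarrow H(\mu)$. ∎

## 5 The dichotomy

By (2), it remains to understand how $S_K$ can grow.

**Theorem 5.** *Every monotone preference satisfies exactly one of the following.*

1. *$S_K=K$ and $K/(12\kappa^2)\le P_K\le K$ for all $K$.*
2. *$S_K=\Theta(\log K)$ and $P_K=\Theta(\log K)$.*

*Proof.* If $S_K=K$ for all $K$, then (2) gives the first alternative. Otherwise $S_L<L$ for some $L$. Choose $M\ge1$ with $L/(1+L/M^2)>S_L$.

Fix a configuration $x$ of $K$ points and $\theta\in(0,1)$. Let $A_\theta=\{j:s_j(x)>\theta\}$. For each $j\in A_\theta$, choose $b_j$ above $x$ at which the share of $j$ exceeds $\theta$. Draw an arc from $j$ to another arm $i\in A_\theta$ when

$$g_{b_j}(x_i)\le Mg_{b_j}(x_j).$$

An arm with $D$ outgoing arcs has share at most $1/(1+D/M^2)$, so $D<M^2(1/\theta-1)$. The average degree $\bar D$ of the underlying undirected graph therefore satisfies $\bar D+1\le2M^2/\theta$. By Turán's theorem, the graph has an independent set of size at least $|A_\theta|/(\bar D+1)\ge\theta|A_\theta|/(2M^2)$.

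There is no independent set of size $L$. Indeed, in the configuration formed by such a set, every arm would have sensitivity at least $1/(1+L/M^2)$, contrary to the choice of $M$. Hence $|A_\theta|\le2M^2L/\theta$, and

$$\sum_js_j(x)=\int_0^1|A_\theta|\,d\theta\le\int_0^1\min\{K,2M^2L/\theta\}\,d\theta\le1+2M^2L\log K .$$

Theorem 2 gives $S_K\ge\log K$, and (2) transfers both bounds to $P_K$. ∎

For convex preferences we can say which alternative holds, and determine the linear price up to an additive 1.

**Theorem 6.** *(a) If a monotone preference has a score with distortion $R$, then $S_K\le R^2\sum_{j\le K}1/j$ and $P_K=\Theta(\log K)$.*

*(b) If a convex monotone preference is not scalarizable, then for every $K\ge2$ and every $\Sigma$,*

$$K-1\le P_K\le K .$$

In case (b), no adaptive algorithm improves on the worst-case ratio of uniform sampling by more than a factor $K/(K-1)$.

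**Sketch of the proof of Theorem 6:** The complete proof is in Appendix B. A *strip* is a pair $(b,c)$ with $c\succeq b$. Its *width* at $z$ is

$$\psi_{b,c}(z)=g_c(z)-g_b(z)\ge0 .$$

The strip is *$R$-uneven between $q$ and $p$* if $\psi_{b,c}(q)>0$ and $\psi_{b,c}(q)\ge R\,\psi_{b,c}(p)$.

**Lemma 7.** *A preference is scalarizable if and only if, for some $R$, it has no $R$-uneven strip.*

A score lets us compare the shortfall of an arm with those of all higher scoring arms, which gives part (a).

For part (b), place one arm just below a thin part of an uneven strip, and the other arms below a thick part. A small change carries the first arm across the strip and makes it optimal by a wide margin. The oracle then spends almost its whole budget on that arm. We need $K$ arms that *each* have this property in a single configuration.

Fix $M\ge2$. A *ladder of length $L$* is a list of triples $(x_j,y_j,b_j)$, $j\le L$, with $r_j=\|y_j-x_j\|_\Sigma>0$, such that:

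- **(L1)** $g_{b_j}<0$ on the open $\Sigma$-ball of radius $(1-1/M)r_j$ around $y_j$.
- **(L2)** $g_{b_j}(x_i)\ge Mr_j$ for all $i\ne j$.

**Lemma 8.** *Let the preference be convex. For every $L\ge0$ there is $R_L\ge2$ with the following property. If $(b,c)$ is $R_L$-uneven between $q$ and $p$, and $\delta>0$, then there is a ladder of length $L$ in which, for all $j$, we have $b_j\succeq b$, $r_j\le\delta$, and $x_j$ is within $\|\cdot\|$-distance $\delta$ of*

$$\Omega=\{z+r\mathbf 1:\ z\in[q,p],\ g_b(z)\le r\le g_c(z)\}.$$

The proof is by induction on $L$. We slice the strip into layers and look for a layer that becomes thin while the layer above it is still thick. The lower layer holds a shorter ladder, and the upper layer keeps that ladder far from a new benchmark. If no such pair of layers existed, the convex functions $g_b$ would have to bend by an unbounded total amount, contradicting (G1).

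A change of measure turns a ladder of length $K$ into a lower bound on $P_K$ that tends to $K-1$ as $M\to\infty$.

## 6 Examples

**Scores.** Weighted averages, lexicographic orders, and ranking by the smallest attribute all have scores with distortion 1. For these, $S_K=\sum_{j\le K}1/j$ exactly. The penalized objective $x_1-\lambda(\tau-x_2)_+$, with $\lambda\geq0$, is a score with distortion $1+\lambda$, so its price is $\Theta(\log K)$. In this section, subscripts on $x$ denote coordinates.

**Hard constraints.** In our sign convention, and with threshold 0, the preference of Faizal and Nair (2022) calls $x$ feasible if $x_2\ge0$. Feasible points beat infeasible ones. Feasible points are ranked by $x_1$, and infeasible points by $x_2$. This preference is monotone and convex.

For $b=(t,0)$ we have $g_b(x)=\max\{t-x_1,-x_2\}$. The strip from $(0,0)$ to $(1,0)$ has width 1 at $(0,0)$ and width 0 at $(1,0)$. Hence $K-1\le P_K\le K$. The same argument applies to several constraints, with infeasible points ranked by their worst violation.

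This is consistent with the logarithmic factor in the guarantee of Constrained-SR. Its hardness index charges the feasibility gap of the optimal arm to every arm, and can exceed $H$ by a factor of order $K$.

**A continuous preference with linear price.** Rank by $\min\{x_1,x_2^3\}$, which is a convex preference. For $b=(t^3,t)$ we have $g_b(x)=\max\{t^3-x_1,t-x_2\}$. For $0<t<1$, the strip from the origin to $b$ has width $t$ at $(1,0)$ and width $t^3$ at $(0,1)$. Letting $t\to0$ gives $P_K\ge K-1$.

**Convexity is needed in Theorem 6(b).** Rank instead by $\max\{x_1,x_2^3\}$. Every benchmark is equivalent to some $b=(t^3,t)$, and $g_b(x)=\min\{t^3-x_1,t-x_2\}$. The same strips have widths $t$ at $(-1,0)$ and $t^3$ at $(0,-1)$, so the preference is not scalarizable.

However, suppose that the minimum for an arm is attained in a coordinate in which the arm ranks $k$-th. Then at least $k$ arms have shortfall at most its own, so its share is at most $1/k$. Thus $S_K\le2\sum_{k\le K}1/k$, and the price is logarithmic.

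*Remark:* In the two examples with linear price, the points $b,c,p,q$ stay in a bounded set. By Lemma 8, the hard instances then lie in a bounded set that does not depend on $K$. The linear price is therefore not caused by unbounded attributes.

## 7 Concluding remarks

The way arms are ranked affects the fixed budget problem in one of two ways. Either a learner can come within a logarithmic factor of the oracle, or uniform sampling is already optimal in order in the worst case. For convex rankings, the first case holds exactly when a bounded exchange rate exists.

The price is a worst-case quantity, defined as $T\to\infty$, and our hard instances have gaps on widely separated scales. Adaptive sampling can still help a great deal on other instances. It would be useful to compute total sensitivities when the range of the gaps is restricted. It also remains open to describe, in terms of scores, the non-convex preferences with logarithmic price.

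## References

- Audibert, J.-Y.; Bubeck, S.; and Munos, R. 2010. Best arm identification in multi-armed bandits. *COLT*.
- Balagopalan, K.; Li, Y.; Zhao, Y.; Nguyen, T.; Daitche, A.; Nassif, H.; and Jun, K.-S. 2026. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.
- Bian, J.; and Tan, V. Y. F. 2025. Asymptotically optimal linear best feasible arm identification with fixed budget. arXiv:2506.02386.
- Brakensiek, J.; and Guruswami, V. 2025. Redundancy is all you need. *STOC*.
- Carpentier, A.; and Locatelli, A. 2016. Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.
- Degenne, R. 2023. On the existence of a complexity in fixed budget bandit identification. *COLT*.
- Faizal, F. Z.; and Nair, J. 2022. Constrained pure exploration multi-armed bandits with a fixed budget. arXiv:2211.14768.
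- Garivier, A.; and Kaufmann, E. 2016. Optimal best arm identification with fixed confidence. *COLT*.
- Glynn, P.; and Juneja, S. 2004. A large deviations perspective on ordinal optimization. *Winter Simulation Conference*.
- Goldberger, M. 2026. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
- Kagrecha, A.; Nair, J.; and Jagannathan, K. 2019. Distribution oblivious, risk-aware algorithms for multi-armed bandits with unbounded rewards. *NeurIPS*.
- Katz-Samuels, J.; and Scott, C. 2019. Top feasible arm identification. *AISTATS*.
- Kaufmann, E.; Cappé, O.; and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17(1).
- Komiyama, J.; Tsuchiya, T.; and Honda, J. 2022. Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.
- Kone, C.; Kaufmann, E.; and Richert, L. 2024. Bandit Pareto set identification: the fixed budget setting. *AISTATS*.
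- Langberg, M.; and Schulman, L. J. 2010. Universal ε-approximators for integrals. *SODA*.
- Luenberger, D. G. 1992. Benefit functions and duality. *Journal of Mathematical Economics* 21.
- Mukherjee, R.; and Moharir, S. 2026. Fixed-budget constrained best arm identification in grouped bandits. arXiv:2603.04007.
- Tran-Thanh, L.; and Yu, J. Y. 2014. Functional bandits. arXiv:1405.2432.
- Xue, B.; Cheng, J.; Wan, Y.; and Qiu, S. 2026. When more objectives make identification easier: the role of preferences and feedback. arXiv:2610.18577.

## A Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Let $j$ be the optimal arm. Suppose that $g_b<0$ on the open $\Sigma$-ball of radius $r_j$ around $\mu(j)$, and that $g_b>0$ on the open $\Sigma$-ball of radius $r_i$ around $\mu(i)$ for each $i\ne j$. By (G2), any $\lambda$ in the definition of $\Gamma$ leaves one of these balls. Taking $w_i\propto r_i^{-2}$ gives

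$$\Gamma(\mu)\ge\Big(\sum_ir_i^{-2}\Big)^{-1}. \tag{4}$$

For a separating $b$ we may take $r_i=|g_b(\mu(i))|$, so $\Gamma\ge1/H$.

Conversely, let the inner infimum in $\Gamma$ equal $\gamma>0$ at $w$, and put $r_i=\sqrt{\gamma/(3\kappa^2w_i)}$. Lowering arm $j$ by $r_j\mathbf 1$ and raising one other arm $i$ by $r_i\mathbf 1$ costs $2\gamma/3<\gamma$. Hence

$$b:=\mu(j)-r_j\mathbf 1\succ\mu(i)+r_i\mathbf 1\qquad\text{for every }i\ne j.$$

So $g_b(\mu(j))=-r_j$ and $g_b(\mu(i))\ge r_i$, which gives $H\le\sum_ir_i^{-2}=3\kappa^2/\gamma$.

Finally, pull each arm $n=\lfloor T/K\rfloor$ times and recommend the most preferred empirical mean. Since all $w_i\le1$, an error implies $\sum_i\|\hat\mu(i)-\mu(i)\|_\Sigma^2\ge\Gamma$. Multiplied by $2n$, this sum has the $\chi^2_{Kd}$ distribution. Hence $e_T\le e^{-n\Gamma+o(n)}$. ∎

The next lemma is a variant of a bound of Degenne (2023). It does not require the base configuration to be identifiable.

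**Lemma 9.** *Let $\mu^j$ be the Gaussian instance obtained from $(x_1,\dots,x_K)$ by replacing $x_j$ with $y_j\ne x_j$. Suppose that for each $j$, arm $j$ is the unique optimal arm of $\mu^j$, and an algorithm has $\mathcal E(\mu^j)\ge\rho_j\|y_j-x_j\|_\Sigma^2$ with $0\le\rho_j<\infty$. Then*

$$\sum_j\rho_j-\max_j\rho_j\le1 .$$

*Proof.* Run the algorithm on Gaussian arms with means $x_i$. Let $n_j$ be the expected number of pulls of arm $j$, and $\pi_j$ the probability of recommending it. The chain rule and data processing for the KL divergence (Kaufmann, Cappé and Garivier 2016, Lemma 1) give

$$n_j\|y_j-x_j\|_\Sigma^2\ge\mathrm{kl}\big(1-\pi_j,e_T(\mu^j)\big)\ge(1-\pi_j)\log\frac1{e_T(\mu^j)}-\log2,$$

where $\mathrm{kl}$ is the binary relative entropy. Thus $n_j/T\ge(1-\pi_j)\rho_j-o(1)$. Sum over $j$, using $\sum_jn_j\le T$ and $\sum_j\pi_j=1$. ∎

*Proof of Theorem 2.* Take $x_i=-M^{2i}\mathbf 1$. At the benchmark $M^{2j+1}\mathbf 1$, arm $i$ has shortfall $M^{2j+1}+M^{2i}$, so the share of arm $j$ tends to $1/j$ as $M\to\infty$. Hence $S_K\ge\sum_{j\le K}1/j\ge3/2$.

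Now take any configuration $x$ and any benchmarks $b_1,\dots,b_K$ above it. Let $\theta_j$ be the share of arm $j$ at $b_j$, and put $y_j=x_j+2g_{b_j}(x_j)\mathbf 1$. Then $g_{b_j}(y_j)=-g_{b_j}(x_j)$, so $b_j$ separates $\mu^j$, and

$$H(\mu^j)\le\frac{1}{\theta_j\,g_{b_j}(x_j)^{2}},\qquad\|y_j-x_j\|_\Sigma^2=4\kappa^2g_{b_j}(x_j)^2 .$$

Lemma 9 with $\rho_j=\theta_j/(4\kappa^2C)$ gives $4\kappa^2C\ge\sum_j\theta_j-1$. Taking suprema, $4\kappa^2C\ge S_K-1\ge S_K/3$. ∎

## B Complete proof of Theorem 6

### B.1 Scores

*Proof of Lemma 7.* Let $u$ be a score with distortion $R$. By (G2), $u(z+r\mathbf 1)\ge u(b)$ for $r>g_b(z)$, and $u(z+r\mathbf 1)\le u(b)$ for $r<g_b(z)$. By continuity, $u(z+g_b(z)\mathbf 1)=u(b)$. Therefore, for every strip and every $z$,

$$\frac{u(c)-u(b)}R\le\psi_{b,c}(z)\le u(c)-u(b). \tag{5}$$

So no strip is $2R$-uneven.

Conversely, suppose that no strip is $R$-uneven. Then $\psi_{b,c}(q)\le R\psi_{b,c}(p)$ for all strips and all $p,q$. Define $u(x)=Rg_x(0)$. If $y\succeq x$, then

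$$0\le u(y)-u(x)=R\psi_{x,y}(0)\le R^2\psi_{x,y}(x)=R^2g_y(x)\le R^2\|x-y\| .$$

Thus $u$ is $R^2$-Lipschitz, and $u(x)>u(y)$ implies $x\succ y$. For $y=x+r\mathbf 1$ with $r\ge0$, we also have $R\psi_{x,y}(0)\ge\psi_{x,y}(x)=r$. So $u$ is a score. ∎

*Proof of Theorem 6(a).* Order a configuration so that $u(x_1)\ge\dots\ge u(x_K)$, and let $b$ be above it. Since $g_b(x_i)=\psi_{x_i,b}(x_i)$, inequality (5) gives $g_b(x_i)\le Rg_b(x_j)$ for $i\le j$. Hence $s_j(x)\le R^2/j$. Now use Theorem 2 and (2). ∎

### B.2 Ladders

We first show how to slice a strip into many layers that are all thin at a given place.

**Lemma 10.** *Let $\varepsilon>0$, and let $F$ be nondecreasing on a compact interval $I$ of positive length, with total increase at most $\varepsilon|I|/80$. For every $B$, there are points $t_0<\dots<t_N$ in $I$ whose spacings $\ell_k=t_k-t_{k-1}$ satisfy*

$$F(t_k)-F(t_{k-1})\le\varepsilon\ell_k,\qquad\ell_k\le2\ell_{k+1}\ \ (k<N),\qquad\sum_k\sqrt{\ell_k}>B .$$

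*Proof.* Take $I=[0,|I|]$. Call a closed subinterval *steep* if $F$ increases on it by more than $\varepsilon/4$ times its length. Disjoint steep intervals have total length at most $|I|/20$. By the Vitali covering lemma, all steep intervals are covered by the fivefold dilates of a disjoint family of them. Hence the set $E$ of points of $[0,|I|/2]$ that lie in no steep interval has outer measure at least $|I|/4$.

Fix $\zeta\in(0,|I|]$. Put $t_0=0$ and

$$\ell_k=\tfrac12\max\{\zeta,\operatorname{dist}(t_{k-1},E)\},$$

stopping as soon as $t_N\ge\sup E$. Each step is at most $|I|/2$, so $t_N\in I$. The distance function is 1-Lipschitz, so $\ell_{k+1}\ge\ell_k/2$.

Some point of $E$ lies within $3\ell_k$ of $t_{k-1}$. So $[t_{k-1},t_k]$ lies in a subinterval of length at most $4\ell_k$ that is not steep. This gives the first inequality.

A piece that meets $E$ has $\operatorname{dist}(t_{k-1},E)\le\ell_k$, and hence $\ell_k=\zeta/2$. These pieces cover $E$, so there are at least $|I|/(2\zeta)$ of them. Thus $\sum_k\sqrt{\ell_k}\ge|I|/\sqrt{8\zeta}$, which exceeds $B$ for small $\zeta$. ∎

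*Proof of Lemma 8.* For $L=0$, take $R_0=2$ and the empty ladder. Suppose that the claim holds for $L$, and set

$$A=R_L,\qquad\varepsilon=\frac1{36M^2A},\qquad R=R_{L+1}=\frac{240\kappa}\varepsilon .$$

Let $(b,c)$ be $R$-uneven between $q$ and $p$, and put $W=\psi_{b,c}(q)$.

**Step 1: Slicing the strip.** Define $b(0)=b$, $b(W)=c$, and

$$b(t)=q+(g_b(q)+t)\mathbf 1\qquad(0<t<W).$$

Write $g_t=g_{b(t)}$. By (G1) and (G2), the benchmarks $b(t)$ are strictly increasing in preference, and $g_t(q)=g_b(q)+t$.

If $[0,W]$ is cut into equal parts, at least one of the resulting strips is again $R$-uneven between $q$ and $p$. The conclusion for that strip implies the conclusion for $(b,c)$. We may therefore assume that $W\le\delta$.

Put $\omega=W/R$, so that $\psi_{b,c}(p)\le\omega$, and let

$$y=p+(g_c(p)+\omega)\mathbf 1 .$$

Then $-2\omega\le g_t(y)\le-\omega$ for all $t$. Let $D(t)$ be the $\Sigma$-distance from $y$ to the closed set $\{g_t\ge0\}$. By (G3), $D$ is nonincreasing. By (G1), $\omega\le D(t)\le2\kappa\omega$.

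The function $F(t)=g_t(p)-D(t)$ is a sum of two nondecreasing functions. Its total increase is at most $3\kappa\omega=\varepsilon W/80$. Cut $[0,W]$ into equal parts of length at most $\omega/(6M\varepsilon)$, and choose a part $I$ on which $F$ increases by at most $\varepsilon|I|/80$. Lemma 10 gives $t_0<\dots<t_N$ in $I$ with $\ell_k\le2\ell_{k+1}$ and

$$g_{t_k}(p)-g_{t_{k-1}}(p)\le\varepsilon\ell_k,\qquad D(t_{k-1})-D(t_k)\le\varepsilon\ell_k,\qquad6M\varepsilon\ell_k\le\omega, \tag{6}$$

$$\sum_k\sqrt{\ell_k}>2\sqrt{A\|p-q\|}. \tag{7}$$

**Step 2: An uneven layer beneath a thick one.** Let $z(s)=q+s(p-q)$ and $f_k(s)=g_{t_k}(z(s))$. By (G4) and (G1), $f_k$ is convex on $\mathbb R$, and its right derivative satisfies $|f_k'|\le\|p-q\|$.

The width $f_k-f_{k-1}$ of layer $k$ equals $\ell_k$ at $s=0$. It is at most $\varepsilon\ell_k\le\ell_k/(2A)$ at $s=1$. Let $\alpha_k<\beta_k$ be the first points of $[0,1]$ at which it equals $\ell_k/A$ and $\ell_k/(2A)$, respectively.

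We claim that $\alpha_k\le\beta_{k+1}$ for some $k<N$. Suppose instead that $\beta_{k+1}<\alpha_k$ for all $k<N$. Then the intervals $[\alpha_k,\beta_k]$ are disjoint, so $\sum_k(\beta_k-\alpha_k)\le1$. Convexity gives

$$f_k(\beta_k)-f_k(\alpha_k)\ge f_k'(\alpha_k)(\beta_k-\alpha_k),\qquad f_{k-1}(\beta_k)-f_{k-1}(\alpha_k)\le f_{k-1}'(\beta_k)(\beta_k-\alpha_k).$$

Put $\phi_k=f_{k-1}'(\beta_k)-f_k'(\alpha_k)$. Subtracting the two inequalities yields

$$\phi_k(\beta_k-\alpha_k)\ge\frac{\ell_k}{2A}.$$

Since $f_k'(\beta_{k+1})\le f_k'(\alpha_k)$, we also have

$$\sum_{k=1}^N\phi_k=f_0'(\beta_1)-f_N'(\alpha_N)+\sum_{k=1}^{N-1}\big(f_k'(\beta_{k+1})-f_k'(\alpha_k)\big)\le2\|p-q\| .$$

By Cauchy–Schwarz, $\sum_k\sqrt{\ell_k/(2A)}\le\sqrt{2\|p-q\|}$. This contradicts (7) and proves the claim.

Fix such a $k$, and put $p'=z(\alpha_k)$ and $\ell=\ell_{k+1}$. Then the strip $(b(t_{k-1}),b(t_k))$ is $A$-uneven between $q$ and $p'$, while

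$$g_{t_{k+1}}-g_{t_k}\ge\frac\ell{2A}\qquad\text{on }[q,p']. \tag{8}$$

**Step 3: A new triple.** Let $\xi=3\varepsilon\ell$. By (6) and $\ell_k\le2\ell$,

$$D(t_{k-1})-D(t_{k+1})\le\xi,\qquad2M\xi\le\omega\le D(t_{k-1}).$$

Let $x^\circ$ be a point of $\{g_{t_{k-1}}\ge0\}$ nearest to $y$ in the $\Sigma$-norm. Let $y_*$ be the point of the segment $[x^\circ,y]$ at $\Sigma$-distance $2M\xi$ from $x^\circ$. Set

$$x_*=x^\circ-(\xi/\kappa)\mathbf 1,\qquad b_*=b(t_{k+1}).$$

Then $r_*=\|y_*-x_*\|_\Sigma$ lies between $(2M-1)\xi$ and $(2M+1)\xi$.

Every point of the open $\Sigma$-ball of radius $(2M-1)\xi$ around $y_*$ is at $\Sigma$-distance less than $D(t_{k-1})-\xi\le D(t_{k+1})$ from $y$. So $g_{b_*}<0$ on this ball. Since $(1-1/M)(2M+1)\le2M-1$, the new triple satisfies (L1).

It also satisfies the side conditions of the lemma. We have $b_*\succeq b$ and $r_*\le2\omega\le\delta$. The $\|\cdot\|$-distance from $x_*$ to the point $p+g_c(p)\mathbf 1\in\Omega$ is at most $\xi+2\kappa\omega+\omega\le4\kappa\omega\le\delta$.

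**Step 4: Joining it to a shorter ladder.** Apply the induction hypothesis to the strip $(b(t_{k-1}),b(t_k))$, the points $q,p'$, and the tolerance

$$\delta'=\min\Big\{\delta,\ \frac\ell{4A},\ \frac\xi{\kappa M}\Big\}.$$

This gives a ladder $(x_j,y_j,b_j)_{j\le L}$ whose points $x_j$ are within $\delta'$ of the corresponding set $\Omega'\subseteq\Omega$. By (8), $g_{b_*}\ge\ell/(2A)$ on $\Omega'$. Hence

$$g_{b_*}(x_j)\ge\frac\ell{2A}-\delta'\ge\frac\ell{4A}=3M^2\xi\ge Mr_* .$$

In the other direction, $b_j\succeq b(t_{k-1})$ gives

$$g_{b_j}(x_*)\ge g_{t_{k-1}}(x^\circ)+\xi/\kappa\ge M\delta'\ge Mr_j .$$

So (L2) holds for all $L+1$ triples, which completes the induction. ∎

*Proof of Theorem 6(b).* Fix $K$ and $M\ge2$. By Lemmas 7 and 8, there is a ladder of length $K$. Let $\mu^j$ be obtained from $(x_1,\dots,x_K)$ by replacing $x_j$ with $y_j$. The benchmark $b_j$ separates $\mu^j$, and arm $j$ is optimal.

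By (L1) and (L2), we may apply (4) with radius $(1-1/M)r_j$ for arm $j$ and radius $Mr_j$ for every other arm. This gives

$$\Gamma(\mu^j)\ge\frac{r_j^2}{Q_M},\qquad Q_M=(1-1/M)^{-2}+\frac K{M^2}.$$

Suppose that an algorithm has $\mathcal E\ge\Gamma/C$ on all identifiable instances. Lemma 9 with $\rho_j=1/(CQ_M)$ gives $C\ge(K-1)/Q_M$. Letting $M\to\infty$ yields $P_K\ge K-1$, and Lemma 1 gives $P_K\le K$. ∎
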